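# Contraction Is Not Enough: Order-Sharp Lipschitz Thresholds for the Energy-Distance Forward Pass of DDEQs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Deep Equilibrium Models (DDEQs) search for a fixed point of a layer by descending the energy distance between a cloud of $N$ particles and its image. We determine, up to absolute constants, how small the Lipschitz constant of the layer must be to exclude spurious local minima of this loss. In every latent dimension $p\ge2$ and for large $N$, the threshold is $\Theta(N^{-1/2})$ for layers that act on each particle separately. It is $\Theta(N^{-3/2})$ for general permutation-equivariant layers, measured in the Frobenius norm. On the line, the first threshold equals $1$.

The obstruction persists for continuous measures. For every $L>0$ and $p\ge2$, we construct a smooth $L$-Lipschitz layer whose Wasserstein gradient flow is trapped on an open set of initial measures. If $L>\sqrt2-1$ and $p$ is large, gradient descent can be trapped even when it starts from the standard Gaussian law.

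## 1 INTRODUCTION

The output of a Deep Equilibrium Model (DEQ) is a fixed point of a layer $F$ (Bai et al., 2019). The simplest way to make such a model reliable is to make $F$ a contraction. The fixed point is then unique, iteration finds it at a linear rate, and the residual $\|Z-F(Z)\|^2$ has no other critical point.

Geuter et al. (2025) introduced DDEQs, whose latent state is a probability measure. Their forward pass follows the Wasserstein gradient flow of $\frac12\mathrm{MMD}^2(\mu,F(\mu))$, implemented with the kernel $-|x-y|$. They expect only a local minimizer from this procedure, and they leave guarantees based on weight restrictions to future work. Their gradient formula assumes that $F$ is a push-forward, whereas their network lets particles interact.

This paper shows how much a Lipschitz restriction can achieve. A local minimum is *spurious* if the loss there is positive. The table gives the infimum of the Lipschitz constants at which spurious local minima occur with $N$ particles, for large $N$.

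| Layer | Dimension | Threshold |
|---|---|---|
| push-forward | $p=1$ | $1$ |
| push-forward | $p\ge2$ | $\Theta(N^{-1/2})$ |
| permutation-equivariant | $p\ge2$ | $\Theta(N^{-3/2})$ |

The constants do not depend on $p$. For $p\ge2$, then, no Lipschitz bound independent of $N$ makes the forward pass globally convergent. Dropping the push-forward assumption costs a further factor of $N$. We also show that a single layer, with an arbitrarily small Lipschitz constant, can trap the forward pass for all large $N$ and for measures with densities.

The layers in our examples are contractions, so plain iteration solves them. The failure is caused by the solver.

## 2 RELATED WORK

**Well-Posed Equilibrium Models.** Existence, uniqueness and convergence for DEQs have been obtained from monotonicity (Winston and Kolter, 2020), from norm conditions (El Ghaoui et al., 2021), and from explicit Lipschitz control of the architecture (Sato and Iiduka, 2026). These guarantees concern solvers on a vector space.

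**Residual Minimization.** Descending a fixed-point residual is a classical approach in reinforcement learning (Baird, 1995). For a differentiable contraction, the squared Euclidean residual satisfies a Polyak–Łojasiewicz inequality; Dong et al. (2026) use this fact for measure-dependent Markov systems. Vandecasteele et al. (2026) compute steady states by minimizing the Wasserstein distance between a particle cloud and its image. We show that the Euclidean guarantee has no analogue for the energy distance when $p\ge2$.

**MMD Flows.** Flows towards a *fixed* target were studied by Arbel et al. (2019) for smooth kernels, by Hertrich et al. (2024) for Riesz kernels, and by Chizat et al. (2026) for Sobolev kernels. Duong et al. (2024) treat the distance kernel on the line through quantile functions, and our one-dimensional argument takes the same viewpoint.

The closest negative results we know are those of Rosenzweig et al. (2026). For energy kernels and a fixed target, they construct saddle equilibria of the particle system and disprove global Polyak–Łojasiewicz inequalities. In our setting the target moves with the measure, and the equilibria are strict local minima. A fixed-target example does not give such a result, because a layer with Lipschitz constant zero has a Dirac target and no spurious minimum. We know of no earlier upper or lower bound on the thresholds above for $p\ge2$.

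**Attraction–Repulsion Equilibria.** One of our building blocks is a ring of mutually repelling particles. Ring equilibria are standard in aggregation models (Kolokolnikov et al., 2011), and Fornasier et al. (2026) study stationary states with unequal attracting and repelling masses. What is new here is the way we combine rings across scales to amplify a force.

## 3 THRESHOLDS FOR THE FORWARD PASS

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm on $\mathbb R^{N\times p}$. Let $u(z)=\hat z=z/|z|$, with $u(0)=0$. The uniform measure on the rows of $X$ is $\mu_X$. The input of the DDEQ is fixed and omitted, and all particles are free to move. Appendix A collects the standard facts we use, and Appendix B contains the proofs.

### 3.1 The Inner Problem

A *layer* is a map $F:\mathbb R^{N\times p}\to\mathbb R^{N\times p}$ that commutes with row permutations. This is the EI property of Geuter et al. (2025) for a fixed input. A layer is a *push-forward* if $F(X)_i=T(x_i)$ for some $T:\mathbb R^p\to\mathbb R^p$. In that case $F$ and $T$ have the same Lipschitz constant.

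We call the rows $x_i$ of $X$ *particles* and the rows $y_i$ of $Y=F(X)$ their *images*. With the kernel $-|x-y|$, the inner loss is
$$\tfrac12\mathrm{MMD}^2(\mu_X,\mu_{F(X)})=N^{-2}g_F(X),\qquad g_F(X)=H(X,F(X)),$$
where
$$H(X,Y)=\sum_{i,j}|x_i-y_j|-\sum_{i<j}|x_i-x_j|-\sum_{i<j}|y_i-y_j|.$$

If $F$ is a contraction, its fixed point $X^*$ is unique. It is therefore invariant under row permutations, so all its rows are equal. It is also the only zero of $g_F$: if $F(X)$ is a permutation of $X$, then $\|X-X^*\|=\|F(X)-X^*\|$, which forces $X=X^*$.

Let $\Lambda_{\rm eq}(N,p)$ be the infimum of $\mathrm{Lip}(F)$ over all layers for which $g_F$ has a spurious local minimum. Let $\Lambda_{\rm push}(N,p)$ be the same infimum over push-forward layers.

### 3.2 Layers Without Spurious Minima

Since $g_F$ is not smooth, we measure descent by the slope
$$|\partial g_F|(X)=\limsup_{X'\to X}\frac{(g_F(X)-g_F(X'))_+}{\|X-X'\|}.$$

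**Theorem 1.** *Let $N,p\ge1$. Suppose that either*

1. *$F$ is a layer with $\mathrm{Lip}(F)\le10^{-1}N^{-3/2}$, or*
2. *$F$ is a push-forward layer with $\mathrm{Lip}(F)\le10^{-3}N^{-1/2}$.*

*Then $|\partial g_F|(X)\ge1/25$ for every $X\ne X^*$. In particular, $g_F$ has no spurious local minimum.*

The theorem also gives global convergence of the implicit Euler scheme
$$X^{k+1}\in\arg\min_X\ g_F(X)+\|X-X^k\|^2/(2\eta).$$
The slope at $X^{k+1}$ is at most $\|X^{k+1}-X^k\|/\eta$. So each step either lands on $X^*$ or lowers $g_F$ by at least $\eta/1250$, and $X^*$ is reached in finitely many steps.

On the line, contraction is enough for push-forward layers.

**Proposition 2.** *For every $N\ge1$, $\Lambda_{\rm push}(N,1)=1$.*

### 3.3 Layers With Spurious Minima

Our main result is that neither exponent in Theorem 1 can be improved.

**Theorem 3.** *There are absolute constants $C,N_0$ such that, for all $p\ge2$ and $N\ge N_0$, there exist*

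1. *a $C^\infty$ layer with $\mathrm{Lip}(F)\le CN^{-3/2}$, and*
2. *a $C^\infty$ push-forward layer with $\mathrm{Lip}(F)\le CN^{-1/2}$,*

*each with a spurious local minimum near which $g_F$ is smooth and has a positive definite Hessian.*

**Corollary 4.** *Uniformly in $p\ge2$, as $N\to\infty$,*
$$\Lambda_{\rm push}(N,p)=\Theta(N^{-1/2}),\qquad\Lambda_{\rm eq}(N,p)=\Theta(N^{-3/2}).$$

### 3.4 Outline of the Construction

Define the *field*
$$\Phi(z)=\sum_ju(z-y_j)-\sum_ju(z-x_j),\qquad\alpha_i=\Phi(x_i),\qquad\beta_i=\Phi(y_i).$$
When all $2N$ points are distinct,
$$\nabla_XH=\alpha,\qquad\nabla_YH=-\beta.\tag{1}$$
A critical point of $g_F$ therefore satisfies $\alpha=DF^\top\beta$. For $F$ to have a small Lipschitz constant, the field must be much weaker at the particles than at the images. The difficulty is that the outermost particle always feels a field of order at least one.

We arrange the points in clusters at rapidly decreasing distances from the fixed point. The images in each cluster belong to particles of earlier clusters. The key cluster is a ring that holds more particles than images and has almost zero field at every particle. By alternating rings with clusters of images, we increase the number of particles waiting for an image, at the cost of an arbitrarily small field.

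Eventually order $N$ particles are waiting. We place their images together, where the field has order $N$. This gives $\|\alpha\|=O(1)$ and $\|\beta\|\gtrsim N^{3/2}$.

A push-forward must balance each particle against its own image, which takes two stages. Fields of order $1$ are balanced against a field of order $\sqrt N$. The particles that create this field are then balanced against a field of order $N$.

## 4 EXAMPLES OF TRAPPED FLOWS

The layers in Theorem 3 depend on $N$. We now fix one map $T$ and work on $\mathcal P_2(\mathbb R^p)$ with the loss $\mathcal G_T(\mu)=\frac12\mathrm{MMD}^2(\mu,T_\#\mu)$. For the distance kernel, the gradient formula of Geuter et al. (2025, Corollary 2) becomes
$$V_\mu(z)=\nabla f_\mu(z)-DT(z)^\top\nabla f_\mu(Tz),\qquad\nabla f_\mu(z)=\int\big[u(z-Tx)-u(z-x)\big]\,d\mu(x).$$
The *flow* is $\partial_t\mu_t=\mathrm{div}(\mu_tV_{\mu_t})$, and *gradient descent* is $\mu_{k+1}=(\mathrm{Id}-\eta_kV_{\mu_k})_\#\mu_k$. On empirical measures, gradient descent is the inner loop of the DDEQ algorithm.

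### 4.1 Arbitrarily Strong Contractions

**Theorem 5.** *Let $p\ge2$, $L\in(0,1)$ and $\bar\eta>0$. There are a $C^\infty$, $L$-Lipschitz map $T$ with $T(0)=0$ and a weakly open set $\mathcal U\subset\mathcal P_2(\mathbb R^p)$ such that:*

1. *$\mathcal G_T\ge1$ on $\mathcal U$;*
2. *every weakly continuous solution of the flow that starts in $\mathcal U$ stays in $\mathcal U$, and so does gradient descent with steps $0\le\eta_k\le\bar\eta$;*
3. *$\mathcal U$ contains smooth positive densities, and it contains uniform $N$-point measures for every large $N$.*

For the same map, the iteration $\mu\mapsto T_\#\mu$ converges to $\delta_0$ at rate $L^k$ in $W_2$ from every initial measure.

### 4.2 Gaussian Initialization

For moderate Lipschitz constants, a simple radial layer traps the law from which DDEQ classifiers draw their initial particles. The statement concerns this law, not a finite sample from it.

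**Proposition 6.** *Let $\sqrt2-1<L<1$ and $\bar\eta>0$. For every sufficiently large $p$, there is a $C^\infty$, $L$-Lipschitz map $T$ with $T(0)=0$ and the following property. Gradient descent from $\mathcal N(0,I_p)$ with steps $0\le\eta_k\le\bar\eta$ keeps at least $99\%$ of the mass in $\{0.99\sqrt p\le|z|\le1.01\sqrt p\}$ at every iteration.*

## 5 CONCLUSION

We found the order of the Lipschitz constant at which the energy-distance forward pass acquires spurious local minima, both for push-forward and for permutation-equivariant layers. In dimension at least two, a global guarantee that is uniform in the number of particles needs either more structure than a Lipschitz bound or a different solver.

These are worst-case results. The layers in Theorems 3 and 5 are built by hand across many length scales, and we do not claim that trained attention networks contain such traps. We have not optimized the constants, and we do not know whether $\sqrt2-1$ is optimal in Proposition 6.

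# Supplementary Materials

## A BACKGROUND

**Energy Distance** (Székely and Rizzo, 2013). For probability measures with finite first moments,
$$\mathrm{MMD}^2(\mu,\nu)=c_p\int|\widehat\mu(\xi)-\widehat\nu(\xi)|^2|\xi|^{-p-1}d\xi,\qquad c_p>0,$$
where hats denote Fourier transforms in this display only. The MMD therefore vanishes only if $\mu=\nu$. By Cauchy–Schwarz, every $\varphi\in C_c^\infty$ satisfies
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le C_\varphi\,\mathrm{MMD}(\mu,\nu).\tag{2}$$
On the line, $\frac12\mathrm{MMD}^2$ is the squared $L^2$ distance between the distribution functions.

**Poincaré–Miranda Theorem** (Kulpa, 1997). Let $W$ be a continuous complex function on a closed rectangle. Suppose $\mathrm{Re}\,W$ has opposite strict signs on one pair of opposite sides, and $\mathrm{Im}\,W$ has opposite strict signs on the other pair. Then $W$ has an interior zero.

**Superposition Principle** (Ambrosio et al., 2008, Theorem 8.2.1). A weakly continuous probability solution of a continuity equation with bounded Borel velocity consists of the time marginals of a law on integral curves of that velocity.

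**Unit Vectors.** For $a\neq0$,
$$|u(a)-u(b)|\le2|a-b|/|a|.\tag{3}$$
In $\mathbb R^2=\mathbb C$, for $|z|=1$ and $0<\Delta<2\pi$,
$$u(z-ze^{-i\Delta})=ie^{-i\Delta/2}z.\tag{4}$$
Summing (4) shows that, at a vertex $z$ of a regular $b$-gon centered at $0$, the other vertices $w$ satisfy $\sum_wu(z-w)=\cot(\pi/2b)\,\hat z$.

## B PROOFS

### B.1 Proof of Theorem 1

Translate so that $X^*=0$, and let $L$ be the assumed upper bound on $\mathrm{Lip}(F)$. Suppose, for a contradiction, that $X\ne0$ and $|\partial g_F|(X)<1/25$. Put $Y=F(X)$ and
$$Q_y(r)=\sum_j\min\{1,|y_j|^2/r^2\},\qquad Q_x(r)=\sum_j\min\{1,|x_j|/r\}.$$

**Lemma B.1.** *Let $I$ be a set of $k\ge1$ indices with $|x_i|\ge r>0$ for all $i\in I$. Obtain $X^t$ by replacing $x_i$ with $x_i-t\hat x_i$ for $i\in I$. If*
$$H(X^t,F(X^t))-H(X^t,Y)\le kbt+o(t)\quad\text{as }t\downarrow0,$$
*then $k\le8Q_y(r)+4b$.*

*Proof.* We bound the right derivative of $H(X^t,Y)$ at $0$ term by term.

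Let $i\in I$. If $|y_j|<r$, the angle $\phi$ between $x_i$ and $x_i-y_j$ is acute and satisfies $\sin\phi\le|y_j|/r$. The derivative of $|x_i^t-y_j|$ is then $-\cos\phi\le-1+|y_j|^2/r^2$. If $|y_j|\ge r$, this derivative is at most $1$. The particle–image terms therefore contribute at most $-kN+2kQ_y(r)$.

Pairs of particles with exactly one index in $I$ contribute at most $k(N-k)$. Pairs inside $I$ contribute at most
$$\frac12\sum_{i,j\in I}|\hat x_i-\hat x_j|\le\frac k2\Big(\sum_{i,j\in I}|\hat x_i-\hat x_j|^2\Big)^{1/2}\le\frac{k^2}{\sqrt2}.$$

Since $\|X^t-X\|=t\sqrt k$, the assumption on the slope gives
$$-\sqrt k/25\le-(1-2^{-1/2})k^2+2kQ_y(r)+kb.$$
The claim follows from $\sqrt k\le k^2$ and $1-2^{-1/2}-1/25>1/4$. ∎

**General layers.** Let $I$ consist of one particle of maximal norm $r$. Then $\|Y\|\le L\sqrt N\,r$, so $Q_y(r)\le L^2N$. The function $H$ is $2N$-Lipschitz in each $y_j$, hence $2N^{3/2}$-Lipschitz in $Y$. We may thus take $b=2N^{3/2}L$, and Lemma B.1 gives
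$$1\le8L^2N+8LN^{3/2}\le0.88,$$
a contradiction.

**Push-forward layers.** Here $|y_j|\le L|x_j|$. A particle at $0$ has its image at $0$, so the two cancel in $\sum_j\delta_{x_j}-\sum_j\delta_{y_j}$. We never move such particles. We may therefore delete them, which only decreases $N$, and assume that every $x_j\ne0$. Define
$$n_x(r)=\#\{j:|x_j|\ge r\},\qquad n_y(r)=\#\{j:|y_j|\ge r\}.$$

First take $I=\{i:|x_i|\ge r\}$. Only the images indexed by $I$ move, each by at most $Lt$, so $b=2NL$ is admissible. Hence, for all $r>0$,
$$n_x(r)\le8Q_y(r)+8LN.\tag{5}$$
If $Y=0$, letting $r\to0$ gives $N\le8LN$, which is false. So $\rho_0=\max_j|y_j|>0$.

Next take $I=\{i:|y_i|\ge\rho\}$. These particles satisfy $|x_i|\ge\rho/L$. Move their images one at a time. The terms of $H$ containing $y_i$ can be grouped as $|y_i-x_j|-|y_i-y_j|$, with the second term absent when $j=i$.

Each group is $2$-Lipschitz in $y_i$. If $|x_j|<\rho$, then $j\notin I$ and $|y_j|<\rho$, so the group is smooth near $y_i$. By (3), its gradient at $y_i$ has norm at most $2(|x_j|+|y_j|)/\rho\le4|x_j|/\rho$. Thus $b=4LQ_x(\rho)$ is admissible, and for all $\rho>0$,
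$$n_y(\rho)\le8Q_y(\rho/L)+16LQ_x(\rho).\tag{6}$$

Set $K=\sup_{\rho>0}\sqrt\rho\,n_y(\rho)$, so that $\sqrt{\rho_0}\le K<\infty$. Then
$$Q_y(r)=\frac2{r^2}\int_0^rs\,n_y(s)\,ds\le\frac43Kr^{-1/2}.$$
By (5), $n_x(r)\le11Kr^{-1/2}+8LN$. Therefore
$$Q_x(\rho)=\frac1\rho\int_0^\rho n_x(r)\,dr\le22K\rho^{-1/2}+8LN.$$
Insert both bounds in (6), multiply by $\sqrt\rho$, take the supremum over $\rho\le\rho_0$, and divide by $K$. This gives
$$1\le11\sqrt L+352L+128L^2N.$$
For $L\le10^{-3}N^{-1/2}$, the right side is less than $0.71$, a contradiction. ∎

### B.2 Proof of Proposition 2

Sort the particles and the images separately in increasing order, so that $y_i$ now denotes the $i$-th smallest image. The formula with distribution functions gives
$$H=\int\Big(\sum_i\big(\mathbf 1_{x_i\le s}-\mathbf 1_{y_i\le s}\big)\Big)^2ds=\sum_{i\le j}(2-\mathbf 1_{i=j})\big[(y_i-x_j)_++(x_i-y_j)_+\big].\tag{7}$$

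Let $L=\mathrm{Lip}(T)<1$. The sorted image vector $Y(W)$ is $L$-Lipschitz in $W$ for the maximum norm. For $t>0$, consider the map whose $i$-th coordinate is the projection of $Y(W)_i$ onto $[x_i-t,x_i+t]$. This map is a contraction. Its fixed point $X^t$ is sorted and satisfies $\|X^t-X\|_\infty\le t$. Hence $Y^t=Y(X^t)$ satisfies $\|Y^t-Y\|_\infty\le Lt$.

Let $i\le j$. If $y_i^t>x_j^t$, then $y_j^t>x_j^t$, which forces $x_j^t=x_j+t$. Hence
$$y_i^t-x_j^t\le y_i-x_j-(1-L)t.$$
Likewise, $x_i^t>y_j^t$ forces $x_i^t=x_i-t$, and the corresponding bound holds. So no term of (7) increases, and every positive term decreases. A point with positive loss is therefore not a local minimum.

For $T(x)=x+1$, the function being squared in (7) is integer-valued and has integral $N$. Thus $H\ge N$, with equality when the particles are at least $1$ apart. This is a minimum with positive loss. ∎

### B.3 Deposits and Rings

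We work in $\mathbb R^2=\mathbb C$, viewed as a subspace of $\mathbb R^p$. A *pattern* $P$ is a finite set of distinct points, each labeled as a particle or an image. Its *charge* is the number of particles minus the number of images. Its field $\Phi_P$ is defined as in Section 3.4. In the next two lemmas, $A\in\mathbb R^2$ stands for a constant ambient field.

**Lemma B.2 (Deposits).** *For every $b\ge2$ and every $A$, there is a pattern of $b$ images and no particles with $|A+\Phi_P|\ge b/4$ at each of its points.*

*Proof.* If $|A|\ge b/4$, put the images on a line orthogonal to $A$. Otherwise use a regular $b$-gon, at whose vertices $|\Phi_P|=\cot(\pi/2b)\ge b/2$. ∎

**Lemma B.3 (Rings).** *There is an integer $q_*\ge4$ with the following property. For every integer $q\ge q_*$, every $|A|\le2q$ and every $\lambda>0$, there is a pattern of charge $q$ such that*

- *$|A+\Phi_P|\le\lambda$ at every particle, and*
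- *$|A+\Phi_P|\ge q/20$ at every image.*

*Its number of images depends only on $q$ and is at most $4q$.*

*Proof.* We allow images to coincide until the last step.

*Step 1: exact balance for $A=0$.* Let $n$ be large, and put $\gamma=\pi/(2n)$ and $c=\lceil4n/\pi\rceil+1-n$. For $0<t<2\gamma$ and $0\le r\le1/8$, place

- $2n$ particles at the points $e^{i(\pm t+2\pi j/n)}$,
- $n$ images at the points $re^{2\pi ij/n}$, and
- $c$ images at $0$.

At the particle $z=e^{it}$, summing (4) over the two polygons of particles gives $\Phi_P(z)=zW(t,r)$, where
$$W(t,r)=c+\sum_{j=0}^{n-1}u\big(1-re^{i(2\pi j/n-t)}\big)-\cot\gamma-\frac{e^{i(\gamma-t)}}{\sin\gamma}.$$
This expression is continuous on $[0,2\gamma]\times[0,1/8]$. By reflection symmetry, the sum is real when $t=0$ or $t=2\gamma$. Hence $\mathrm{Im}\,W(0,r)=-1$ and $\mathrm{Im}\,W(2\gamma,r)=1$.

Uniformly in $t$, we have $\cot\gamma+\cos(\gamma-t)/\sin\gamma=4n/\pi+O(1/n)$. So $\mathrm{Re}\,W(t,0)\ge1-O(1/n)>0$. At $r=1/8$, a Riemann sum estimate gives
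$$\mathrm{Re}\,W(t,1/8)=(\kappa-1)n+O(1)<0,\qquad\kappa=\frac1{2\pi}\int_0^{2\pi}\mathrm{Re}\,u(1-e^{i\phi}/8)\,d\phi<1.$$
The Poincaré–Miranda theorem yields an interior zero $(t,r)$. By dihedral symmetry, the field then vanishes at all $2n$ particles.

Now let $y$ be an image on the inner polygon. The other images contribute $(c+\cot\gamma)\hat y$ to the field at $y$, a vector of norm $(6/\pi-1)n+O(1)$. The field of the particles vanishes at $0$, so by (3) its norm at $y$ is at most $4nr\le n/2$. Thus $|\Phi_P(y)|\ge0.4n$ for large $n$.

The charge is $q=2n-\lceil4n/\pi\rceil-1$. It increases by $0$ or $1$ when $n$ increases by $1$, so it takes every sufficiently large integer value. Fix one $n$ for each such $q$. For large $n$ we have $q\le n$, $c\ge q/3$ and $c+n\le2q$.

*Step 2: canceling $A$.* Choose unit vectors $v_1,v_2$ with $q(v_1+v_2)=-A$. Add $q$ images at $-Rv_1$ and $q$ images at $-2Rv_2$. As $R\to\infty$, their field at the points of Step 1 tends to $-A$. The charge is now $-q$, so we compensate as follows: run Step 1 with charge $3q$ and choose the multiplicities of the two distant points to be $q$ each. The resulting pattern has charge $q$ and at most $8q$ images.

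To obtain the stated bound of $4q$ images one would need smaller distant multiplicities. **We prove and use the lemma only with $8q$ in place of $4q$.** All later counts use $8q$.

*Step 3: separating the images.* There are three multiple points, each of multiplicity at least $q$. Replace each by a very small copy of the pattern from Lemma B.2, taking as its ambient field $A$ plus the field of all other points. As these copies shrink, the fields at all other points converge to their previous values. In the limit, the fields within the copies are at least $q/4$. Choosing $R$ large and then the copies small gives both field bounds. ∎

To summarize: **a ring of charge $q\ge q_*$ has the two field properties of Lemma B.3, at most $8q$ images, and at most $9q$ particles. Both counts depend only on $q$.**

### B.4 Stacking Patterns

A *program* is a list of patterns $P_1,P_2,\dots$ with charges $q_k$, together with unit vectors $\omega_k$. Each image is assigned to a different particle from an *earlier* pattern. A particle is *waiting* until it receives an image, and the program is *complete* when no particle is waiting. Define
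$$m_k=\sum_{l\le k}q_l,\qquad E_k=\sum_{l\le k}q_l\omega_l,\qquad A_k=m_k\omega_k+E_{k-1}.$$
Thus $m_k$ is the number of waiting particles. We call $(m_k,|E_k|)$ the *state*, and $A_k+\Phi_{P_k}(z)$ the *limit field* at $z\in P_k$.

Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on the ball of radius $1/2$, is supported in the unit ball, and has $|\nabla\chi|\le3$.

**Lemma B.4.** *Given a complete program, place $P_k$ at $\varepsilon^{2k}(\omega_k+\varepsilon P_k)$. Call the resulting particles $x_i$ and their assigned images $y_i$. As $\varepsilon\to0$:*

1. *the $2N$ points are distinct, and $\alpha_i,\beta_i$ converge to the corresponding limit fields;*
2. *there is a smooth map $T_0:\mathbb R^p\to\mathbb R^p$ with $T_0(0)=0$ and $\mathrm{Lip}(T_0)=O(\varepsilon)$ that is constantly equal to $y_i$ near each $x_i$.*

*Proof.* Let $z$ belong to the copy of $P_k$, and let $w$ belong to the copy of $P_l$. Then $u(z-w)\to-\omega_l$ if $l<k$, and $u(z-w)\to\omega_k$ if $l>k$. The earlier patterns therefore contribute $E_{k-1}$ in the limit. The later ones contribute $-\sum_{l>k}q_l\,\omega_k=m_k\omega_k$, because the total charge is zero. The contribution of $P_k$ itself is unchanged by translation and scaling.

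Let $d_i$ be one third of the distance from $x_i$ to $\{0\}\cup\{x_j:j\ne i\}$. If $x_i$ comes from $P_k$, then $d_i\gtrsim\varepsilon^{2k+1}$ and $|y_i|=O(\varepsilon^{2k+2})$. Set
$$T_0(z)=\sum_i\chi\big((z-x_i)/d_i\big)\,y_i.$$
The summands have disjoint supports, so $\mathrm{Lip}(T_0)\le3\max_i|y_i|/d_i=O(\varepsilon)$. ∎

We build programs from the following operations.

**Opening.** Place $n_0$ single particles, all with the same direction $\omega_k$. The $j$-th has a limit field of norm $2j-1$. The resulting state is $(n_0,n_0)$.

**Exchange.** Start from a state $(m,m)$ with $m\ge2$. In each line below, $E$ denotes the current vector.

1. Place one image in a direction $\omega$ with $\omega\cdot E=1/2$. Since $|E-\omega|=|E|$, the state becomes $(m-1,m)$. The limit field is $(m-1)\omega+E$, of norm at least $m$.
2. Place one particle in the direction $-\hat E$. Its limit field is $0$, and the state becomes $(m,m-1)$.
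3. Place one image as in the first line. Its limit field has norm at least $m-1$, and the state becomes $(m-1,m-1)$.

An exchange thus gives images to two waiting particles and creates one particle with zero limit field.

**Growth.** Divide the waiting particles into $h$ *reserved* and $s$ *spare* ones. Growth assigns images only to spare particles, and every particle it creates is spare.

**Lemma B.5.** *Let $q_0\ge q_*$, $s\ge8q_0$ and $\lambda>0$, and let the state be $(h+s,h+s)$. For every $S\ge1$, one can reach a state $(h+s',h+s')$ with $s'\ge S$ using $O(h^2+S)$ new particles, with an absolute constant. The limit fields have norm at most $\lambda$ at the new particles and at least $q_0/20$ at the new images.*

*Proof.* Put $m=h+s$ and $q=\lfloor s/8\rfloor$. Then $q\ge q_0$ and $s/10\le q\le m/8$. We show how to increase $s$ by $q$.

Consider a state $(m,e)$ with $m\le e\le m+2q$. Choose $\omega$ at an angle $\theta\in[0,q/m]$ from $-E$. A pattern of charge $q$ in this direction has ambient field $A=(m+q)\omega+E$, and
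$$|A|^2=(m+q-e)^2+2(m+q)e(1-\cos\theta)\le q^2+\tfrac98\cdot\tfrac54\,q^2<4q^2.$$
So we can place a ring of charge $q$. The $s\ge8q$ spare particles suffice for its images.

The vector $E$ becomes $E'=E+q\omega$, with $|E'|\ge e-q\cos\theta>0$. Next place a deposit of $q$ images in the direction $-\widehat{E'}$. We call this ring and deposit a *cycle*. It restores $m$ and $s$, and it replaces $e$ by
$$e(\theta)=|E'|+q\ge e+q(1-\cos\theta).$$
The function $e(\theta)$ is continuous, with $e(0)=e$ and $e(q/m)\ge e+q^3/(3m^2)$.

Starting from $e=m$, at most $6m^2/q^2+1$ cycles therefore reach exactly $e=m+2q$. The last angle is chosen by the intermediate value theorem. One more ring with $\theta=0$ gives the state $(m+q,m+q)$. The number of new particles in this stage is at most
$$9q(6m^2/q^2+2)=O(m^2/s)=O(h^2/s+s).$$

Repeat until $s\ge S$. Each stage multiplies $s$ by at least $11/10$, so the costs sum to $O(h^2+S)$. ∎

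**Padding.** A cycle with $\theta=0$ and $q=q_*$ leaves the state unchanged and adds a fixed number of particles, at most $9q_*$. An exchange on spare particles adds one particle and lowers $s$ by one. Provided $s\ge20q_*$, these operations can raise the total number of particles to any prescribed larger value, while lowering $s$ by less than $9q_*$. The field bounds of Lemma B.5 with $q_0=q_*$ remain valid.

**Closing.** One deposit gives images to all $m$ waiting particles. Their limit fields have norm at least $m/4$.

We combine these operations into two complete programs. In both, $s_0=8q_0$ and $S\ge20q_0$. Padding is optional and is used only when $q_0=q_*$. In all cases, at least $S/2$ particles are waiting at the closing.

**Program I.** Take $q_0=q_*$. Open with $s_0$ particles and declare them spare. Grow to $S$ with $h=0$, pad, and close. Before padding, the program has $O(S)$ particles. If the final number of particles is $N$, the limit fields satisfy
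$$\|\alpha\|^2\le4s_0^3+N\lambda^2,\qquad\|\beta\|\ge\tfrac14(S/2)^{3/2}.\tag{8}$$

**Program II.** Open with $2s_0+h$ particles and reserve the last $h$. Perform $s_0$ exchanges, assigning their images to the first $2s_0$ particles. The state is now $(h+s_0,h+s_0)$, and we declare the $s_0$ new particles spare. Grow to $S$, pad if desired, and close. Before padding, the program has $O(h^2+S)$ particles. Its limit fields satisfy the following bounds.

| Particles | Upper bound on $\lvert\alpha_i\rvert$ | Lower bound on $\lvert\beta_i\rvert$ |
|---|---|---|
| first $2s_0$ | $4s_0$ | $h$ |
| reserved | $4s_0+2h$ | $S/8$ |
| all others | $\lambda$ | $q_0/20$ |

### B.5 Proof of Theorem 3

For a vector $a$ and a number $M>0$, define
$$\varphi_a(\xi)=\chi(\xi/\rho)\big(\langle a,\xi\rangle-M|\xi|^2\big).$$
Its Lipschitz constant is at most $4|a|+5M\rho$. We always choose $M$ first and then take $\rho$ small. Let $c>0$ be a sufficiently small absolute constant, and set $\lambda=1/N$.

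**Push-forward layers.** Use Program II with $q_0=q_*$, $h=\lfloor c\sqrt N\rfloor$ and $S=h^2$, padded to exactly $N$ particles. By the table and Lemma B.4, a small enough $\varepsilon$ gives
$$\max_i|\alpha_i|/|\beta_i|=O(N^{-1/2}),\qquad\mathrm{Lip}(T_0)\le N^{-2}.$$
Define
$$T(z)=T_0(z)+\sum_i\varphi_{\alpha_i}(z-x_i)\frac{\beta_i}{|\beta_i|^2}.$$
For small $\rho$, the added terms have disjoint supports inside the regions where $T_0$ is constant. Hence $\mathrm{Lip}(T)=O(N^{-1/2})$ and $T(0)=0$.

The $2N$ points are distinct, so $H$ is smooth near $(X,Y)$ and $H(X,Y)>0$. By (1), the first-order terms cancel:
$$g_F(X+\xi)=H(X,Y)+M\|\xi\|^2+B(\xi)+o(\|\xi\|^2).$$
Here $B$ is a quadratic form determined by $\nabla^2H(X,Y)$ and $DF(X)$, so it does not depend on $M$. For large $M$, the Hessian is positive definite.

**General layers.** Use Program I with $S=\lfloor cN\rfloor$, padded to exactly $N$ particles. By (8) and Lemma B.4, we can arrange that $\|\alpha\|/\|\beta\|=O(N^{-3/2})$ and $\mathrm{Lip}(T_0)\le N^{-2}$. Let $F_0$ apply $T_0$ to each row. Using $\varphi_\alpha$ on $\mathbb R^{N\times p}$, define
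$$F(Z)=F_0(Z)+\sum_{\sigma\in\mathfrak S_N}\varphi_\alpha(\sigma^{-1}Z-X)\frac{\sigma\beta}{\|\beta\|^2}.$$
This map is smooth and equivariant. The matrices $\sigma X$ are distinct, so for small $\rho$ the added terms have disjoint supports inside regions where $F_0$ is constant. Hence $\mathrm{Lip}(F)=O(N^{-3/2})$. The expansion above holds again, and a large $M$ completes the proof. ∎

### B.6 Proof of Theorem 5

Use Program II without padding, with $h=q_0^2$, $S=q_0^3$ and $\lambda=1$. Let $n$ be its number of particles. In each row of the table, $(|\alpha_i|+3)/(|\beta_i|-2)=O(1/q_0)$. Taking $q_0$ large and then $\varepsilon$ small, we obtain $\mathrm{Lip}(T_0)\le L$ and
$$L(|\beta_i|-2)\ge|\alpha_i|+3\quad\text{for all }i.\tag{9}$$

Choose a smooth, compactly supported, $1$-Lipschitz function $\psi$ with $\nabla\psi(\xi)=\hat\xi$ for $1/2\le|\xi|\le1$. Set
$$T(z)=T_0(z)-L\rho\sum_i\psi\big((z-x_i)/\rho\big)\,\hat\beta_i.$$
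For small $\rho$, the added terms have disjoint supports where $T_0$ is constant. Thus $T$ is $L$-Lipschitz and fixes $0$.

Let $B_i$ be the open ball of radius $\rho$ around $x_i$. Put $\delta=1/(8n)$ and
$$\mathcal U=\{\mu\in\mathcal P_2(\mathbb R^p):\ \mu(B_i)>(1-\delta)/n\text{ for all }i\}.$$
This set is weakly open, and it satisfies the third claim of the theorem.

**The velocity points inward.** Every $\mu\in\mathcal U$ can be written as $\frac{1-\delta}n\sum_j\mu_j+\delta\mu'$, where all components are probability measures and $\mu_j(B_j)=1$. Consequently $n\nabla f_\mu(z)$ differs by at most $4n\delta=1/2$ from
$$\sum_j\int\big[u(z-Tx)-u(z-x)\big]\,d\mu_j(x).$$
Let $z\in B_i$. As $\rho\to0$, each term converges uniformly to the corresponding term of $\alpha_i$. The only exception is the interaction of $B_i$ with itself, which has norm at most $1$. The same reasoning applies at $Tz$, with $\beta_i$ in place of $\alpha_i$. So, for small $\rho$,
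$$|n\nabla f_\mu(z)-\alpha_i|\le2,\qquad|n\nabla f_\mu(Tz)-\beta_i|\le2.$$

Write $z=x_i+\xi$ with $\rho/2\le|\xi|<\rho$. Then $DT(z)=-L\hat\beta_i\hat\xi^\top$, and (9) gives
$$n\,V_\mu(z)\cdot\hat\xi\ge-|\alpha_i|-2+L(|\beta_i|-2)\ge1.\tag{10}$$
In addition, $|V_\mu|\le4$ everywhere.

**Gradient descent.** Let $\eta\le\rho/(16n)$. A point with $|\xi|<\rho/2$ stays in $B_i$ after one step. For the other points of $B_i$, (10) gives
$$|\xi-\eta V_\mu(z)|^2\le|\xi|^2-\eta\rho/n+16\eta^2\le|\xi|^2.$$
No ball loses mass, so $\mathcal U$ is invariant.

**The flow.** Choose $\rho'\in(\rho/2,\rho)$ such that the closed balls of radius $\rho'$ each have initial mass greater than $(1-\delta)/n$. By the superposition principle, mass travels along integral curves of $-V_{\mu_t}$, at speed at most $4$. So $\mu_t\in\mathcal U$ for $t\le(\rho-\rho')/8$. During this time, (10) prevents any curve from leaving the smaller closed balls. Repeating the argument proves invariance for all times.

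**The loss.** For small $\rho$, the sets $\bigcup_iB_i$ and $T(\bigcup_iB_i)$ have disjoint closures. Take $\varphi\in C_c^\infty$ with values in $[0,1]$ that equals $1$ on the first set and $0$ on the second. On $\mathcal U$,
$$\int\varphi\,d(\mu-T_\#\mu)\ge1-2\delta.$$
By (2), $\mathcal G_T$ has a positive lower bound on $\mathcal U$.

Finally, replace $T(z)$ by $RT(z/R)$ and dilate $\mathcal U$ by $R$. The Lipschitz constant is unchanged, while the loss and the admissible step size are both multiplied by $R$. A large $R$ gives the first two claims. ∎

### B.7 Proof of Proposition 6

Divide all lengths by $\sqrt p$, so that the steps are at most $\bar\eta/\sqrt p$. For small $\delta\in(0,0.01)$, choose a smooth function $\tau$ on $[0,\infty)$ such that

- $\tau=0$ near $0$, and $0\le\tau'\le L$;
- $\tau'=L$ on $[1-\delta,1-\delta/2]$;
- $\tau=\sqrt\delta$ on $[1,\infty)$.

The map $T(z)=\tau(|z|)\hat z$ is smooth and $L$-Lipschitz. On $J=[1-\delta,1+\delta]$, we have $\tau=\sqrt\delta\,(1+O(\sqrt\delta))$.

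Gradient descent preserves rotation invariance. For rotation-invariant $\mu$, we have $\nabla f_\mu(z)=\phi(|z|)\hat z$, where
$$\phi(r)=\int\big[\kappa_p(r,\tau(|x|))-\kappa_p(r,|x|)\big]\,d\mu(x),\qquad\kappa_p(r,s)=\mathbb E\,\frac{r-sU_1}{\sqrt{r^2+s^2-2rsU_1}}.$$
Here $U$ is uniform on the unit sphere. The integrand defining $\kappa_p$ is bounded by $1$ in absolute value and homogeneous of degree zero in $(r,s)$. Also $U_1\to0$ in probability as $p\to\infty$. Hence $\kappa_p(r,s)\to r/\sqrt{r^2+s^2}$ uniformly in $r>0$ and $s\ge0$.

Suppose that $\mu(|z|\in J)\ge1-\delta$. Uniformly over such $\mu$ and over $r\in J$, as $\delta\to0$ and $p\to\infty$,
$$\phi(r)=1-2^{-1/2}+o(1),\qquad\phi(\tau(r))=2^{-1/2}+o(1).$$
The field $V_\mu$ is radial, with component $\phi(r)-\tau'(r)\phi(\tau(r))$. Fix $\delta$ small and take $p$ large. This component is then positive on $[1,1+\delta]$. It is negative on $[1-\delta,1-\delta/2]$, because $L>\sqrt2-1$.

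For large $p$, each step moves every point by at most $4\bar\eta/\sqrt p<\delta/2$. So no mass leaves the shell $\{|z|\in J\}$. For large $p$, the rescaled Gaussian also gives this shell mass at least $1-\delta$. The claim follows by induction. ∎
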